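# Limits of community detection in approximately balanced signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ye, Zhang and Wang call a random signed network weak-balanced if no triad has exactly two positive edges in its most likely sign pattern. They show that this condition determines a community partition, and they build the signed block β-model (SBBM) on it. We study how much of this survives when a fraction $\varepsilon$ of the triads violate the condition. We assume independent edges with probabilities at most $\rho_n$, where $n\rho_n\to\infty$. After node scaling, the sign margins $|p_{ij}^+-p_{ij}^-|$ are of order $\rho_n$ and agree within a factor $\kappa$. The loss is the fraction of pairs whose more likely sign contradicts the estimated partition.

For $\kappa\ge4$ and every $\varepsilon$, we find exactly the asymptotic minimax risk among estimators that are consistent under the homogeneous SBBM. It is expressed through Razborov's triangle density curve and has infinitely many corners. For every $\kappa\ge1$, we determine this risk within a factor 1.061, and show that it is asymptotic to $\sqrt{\kappa(\kappa+1)\varepsilon/3}$ as $\varepsilon\to0$. Giving up consistency reduces the risk by a factor of at most 2.13. A randomized polynomial-time estimator that knows only $\rho_n$ attains all the upper bounds.

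**Keywords:** Balance theory, correlation clustering, minimax lower bound, removal lemma, signed networks

## 1 Introduction

Signed networks record both friendly and hostile relationships, and balance theory explains why their nodes fall into communities. Its basic theorems pass from triads to partitions [Harary, 1953; Davis, 1967]. In particular, a complete signed network has no triad with exactly two positive edges if and only if it splits into internally friendly and mutually hostile groups. Observed signs are noisy, so Tang and Zhu [2025] formulate strong balance as a property of the edge probabilities. Wang et al. [2025] do so for weak balance. Their Proposition 2 turns a condition on every triad into a partition, and their SBBM adds node heterogeneity to this partition.

Statistical guarantees for signed community detection usually start from an exact partition of this kind, or from a block model [Cucuringu et al., 2021; Wang et al., 2022]. Approximate balance is better understood when the signs are known, since it is then the removal problem for induced three-vertex paths [Alon and Shapira, 2006]. The closest earlier result is Theorem 1.1 of the preprint *Making every graph clustered* [MEGC, 2026]. It shows that a complete signed network with $B$ violating triads has a partition contradicting at most $\sqrt{nB}$ pairs, and that the constant is optimal. In our normalization, a fraction $\varepsilon$ of violating triads allows a partition with loss at most $\sqrt{2\varepsilon/3}$.

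This leaves the statistical question open. The more likely sign of a pair is not observed, and one strongly friendly pair can offset several mildly hostile ones. If the margins agree within a factor $\kappa$, comparing weights shows that the margin-weighted optimal partition has loss at most $\kappa\sqrt{2\varepsilon/3}$. The comparison does not say whether any dependence on $\kappa$ is necessary.

In this paper, we construct approximately balanced networks whose mixture is exactly an SBBM. They force every estimator to pay a factor of order $\kappa$ when $\varepsilon$ is small. We then prove matching upper bounds, which go beyond the known inequality in two ways. First, we obtain its sharp form for every margin ratio, with $\kappa(\kappa+1)$ in place of $2$. Second, for $\kappa\ge4$ we determine the whole extremal curve, rather than its leading constant. This curve is the exact minimax risk among estimators that are consistent under the homogeneous SBBM. For $1\le\kappa<4$, our bounds coincide on an infinite sequence of values of $\varepsilon$, and we leave a gap of at most 6.1% in between.

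The proofs test a partition against modifications defined by a random root node. This device is used for cuts by Král', Mach and Sereni [2012], and one of our modifications is the pivot step of Ailon, Charikar and Newman [2008]. The exact curve also relies on the theorem of Razborov [2008], applied to an auxiliary kernel.

**Notations.** Write $[n]=\{1,\dots,n\}$. A partition is a map $\sigma:[n]\to[n]$, so the number of communities is unrestricted. For a matrix $\mathbf B$ with zero diagonal, let
$$\langle \mathbf B,\sigma\rangle=\sum_{i\ne j}b_{ij}\mathbf 1(\sigma(i)=\sigma(j)),\qquad \|\mathbf B\|=\max_{\mathbf x,\mathbf y\in\{-1,1\}^n}\mathbf x^\top \mathbf B\mathbf y .$$
Sums over pairs and triples are ordered unless stated otherwise.

## 2 Signed network and approximate balance

Let $\mathbf A=(a_{ij})$ be symmetric with zero diagonal and independent entries above the diagonal. The entry $a_{ij}$ equals $1$ with probability $p_{ij}^+$, equals $-1$ with probability $p_{ij}^-$, and is zero otherwise. Let $\mathbf M=\mathbb E\mathbf A$, so that $m_{ij}=p_{ij}^+-p_{ij}^-$.

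**Definition 1 (Margin ratio).** Let $w_1,\dots,w_n>0$ be node weights with sum $n$. The network has margin ratio $\kappa\ge1$ at scale $\Delta>0$ if
$$\Delta w_iw_j\le |m_{ij}|\le\kappa\Delta w_iw_j\qquad\text{for all } i\ne j .$$

The weights absorb multiplicative degree heterogeneity, and $\kappa$ measures the heterogeneity that remains. Our upper bounds allow unknown weights, while our lower bounds use $w_i\equiv1$. All results therefore also hold if the weights are fixed at one.

Put $s_{ij}=\operatorname{sign}(m_{ij})$ for $i\neq j$, and $s_{ii}=1$. We call a pair positive or negative according to $s_{ij}$. By independence, the most likely pattern in $\{-1,1\}^3$ of a triad is $(s_{ij},s_{jk},s_{ki})$. A triple is *violating* if exactly two of these signs are positive. Triples with a repeated node are never violating.

**Definition 2 (Approximate weak balance).** The network is $\varepsilon$-weak-balanced if
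$$b:=n^{-3}\sum_{(i,j,k)\text{ violating}}w_iw_jw_k\le\varepsilon .$$

The case $\varepsilon=0$ is Definition 2 of Wang et al. [2025]. For $\varepsilon>0$ there need not be a true partition, so we compare a partition directly with the signs. A pair is *wrong* under $\sigma$ if it is positive and separated, or negative and placed together. Define
$$L(\sigma)=\frac1{n^2}\sum_{(i,j)\text{ wrong}}w_iw_j,\qquad F(\sigma)=\frac1{n^2\Delta}\sum_{(i,j)\text{ wrong}}|m_{ij}| .$$
When $\varepsilon=0$ and $w_i\equiv 1$, the loss $L$ is the usual pairwise clustering error. The criterion $F$ equals a constant minus $\langle\mathbf M,\sigma\rangle/(n^2\Delta)$, so it can be approximately minimized from the data. We call $\sigma$ *$\eta$-optimal* if $F(\sigma)\le\min F+\eta$.

The bounds involve the following function. For an integer $k\ge1$ and $e\in[\frac1{k+1},\frac1k]$, let $x\ge y\ge0$ solve $kx+y=1$ and $kx^2+y^2=e$. Set
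$$h(e)=kx^3+y^3,\qquad h(0)=0. \tag{1}$$
Then $h$ is an increasing bijection of $[0,1]$; see Lemma 1 in the Appendix. Let
$$r=\frac{\kappa}{\kappa+1},\qquad \varepsilon_\kappa=\frac{3\kappa}{(\kappa+1)^3},$$
and define
$$\Psi_\kappa(\varepsilon)=r\,h^{-1}\big(\min\{1,\varepsilon/\varepsilon_\kappa\}\big),\qquad U_\kappa(\varepsilon)=\min\Big\{r,\sqrt{\kappa(\kappa+1)\varepsilon/3}\Big\}.$$

**Theorem 1.** *Suppose that the network is $\varepsilon$-weak-balanced with margin ratio $\kappa$, and that $\sigma$ is $\eta$-optimal with $0\le\eta\le1$.*

*(i) For every $\kappa\ge1$,*
$$L(\sigma)^2\le\frac{\kappa(\kappa+1)}3\,\varepsilon+\Big(\kappa+\frac32\Big)\eta\qquad\text{and}\qquad L(\sigma)\le r+4\eta^{1/4}.$$

*(ii) For $\kappa\ge4$,*
$$L(\sigma)\le\Psi_\kappa\big(\varepsilon+2\eta^{1/4}\big)+4\eta^{1/4}.$$

Theorem 1 is deterministic and holds for every $n$. With $\varepsilon=\eta=0$, it gives the passage from local to global weak balance. With $\kappa=1$, $\eta=0$ and unit weights, part (i) is the inequality of [MEGC, 2026], and we claim no novelty for that case.

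## 3 Limits of community detection

Fix a sequence $\rho_n\in(0,1]$ with $n\rho_n\to\infty$. Let $\mathcal P_n(\varepsilon,\kappa,\delta)$ consist of the networks, together with their node weights, that

- are $\varepsilon$-weak-balanced,
- have margin ratio $\kappa$ at some scale $\Delta\ge\delta\rho_n$, and
- satisfy $p_{ij}^++p_{ij}^-\le\rho_n$ for all pairs.

An estimator $\hat\sigma$ is a sequence of possibly randomized maps from $\mathbf A$ to partitions. Its asymptotic worst-case risk is
$$R(\hat\sigma;\varepsilon,\kappa)=\sup_{\delta>0}\ \limsup_{n\to\infty}\ \sup_{\mathcal P_n(\varepsilon,\kappa,\delta)}\mathbb E L(\hat\sigma).$$

A *homogeneous SBBM* has unit weights and a fixed number $K\ge2$ of communities, whose proportions converge to positive limits. Its edge probabilities are $p_{ij}^\pm=\rho_na_{\rm in}^\pm$ within communities and $p_{ij}^\pm=\rho_na_{\rm out}^\pm$ between them. The constants satisfy $a_{\rm in}^+>a_{\rm in}^->0$ and $a_{\rm out}^->a_{\rm out}^+>0$, and each of these two pairs has sum less than one. This is model (1) of Wang et al. [2025] under their balance constraints (2), with parameters $\beta_i^\pm,\gamma_i^\pm$ that do not depend on $i$.

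We call $\hat\sigma$ *consistent* if $\mathbb EL(\hat\sigma)\to0$ under every homogeneous SBBM. This asks for success only in the simplest instances of that model.

### 3.1 Minimax risk

Let $R^{\rm c}(\varepsilon,\kappa)$ be the infimum of $R(\hat\sigma;\varepsilon,\kappa)$ over consistent estimators, and let $R^*(\varepsilon,\kappa)$ be the infimum over all estimators.

**Theorem 2.** *For $\kappa\ge4$ and every $\varepsilon\ge0$,*
$$R^{\rm c}(\varepsilon,\kappa)=\Psi_\kappa(\varepsilon).$$
*For every $\kappa\ge1$ and $\varepsilon\geq 0$,*
$$\Psi_\kappa(\varepsilon)\le R^{\rm c}(\varepsilon,\kappa)\le U_\kappa(\varepsilon)\le\sqrt{9/8}\;\Psi_\kappa(\varepsilon).$$
*Moreover, for every $\kappa\geq 1$, we have $R^{\rm c}(\varepsilon_\kappa/k^2,\kappa)=r/k$ for all integers $k\ge1$, and $R^{\rm c}(\varepsilon,\kappa)\sim\sqrt{\kappa(\kappa+1)\varepsilon/3}$ as $\varepsilon\to0$.*

The least favorable networks have $k$ equal groups and at most one smaller group. Inside a group, slightly more than a fraction $1/(\kappa+1)$ of the pairs are strongly friendly, and the rest are mildly hostile. If the friendly pairs are chosen at random, the observed network has exactly the law of a homogeneous SBBM. A consistent estimator must then report the groups as communities, although for $\kappa>1$ most of their pairs are hostile.

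The number of groups changes at $\varepsilon=\varepsilon_\kappa/k^2$, where $\Psi_\kappa$ has a corner. At $\varepsilon=\varepsilon_\kappa<3/\kappa^2$, the risk already equals $\kappa/(\kappa+1)$. For $\kappa>1$ this exceeds the risk of assigning nodes to two communities by coin tosses, so the consistency requirement has a cost. The next theorem bounds that cost.

**Theorem 3.** *For every $\kappa\ge1$ and $\varepsilon\ge0$,*
$$\frac{\sqrt2}{3}\min\Big\{1,\sqrt{\kappa(\kappa+1)\varepsilon/3}\Big\}\le R^*(\varepsilon,\kappa)\le R^{\rm c}(\varepsilon,\kappa).$$

Thus $R^{\rm c}\le 2.13\,R^*$, and both risks are of order $\min\{1,\kappa\sqrt\varepsilon\}$. Under exact weak balance, any fixed margin ratio permits vanishing loss. For each fixed $\varepsilon>0$, however, a large enough margin ratio forces risk at least $\sqrt2/3$ on every estimator, even in dense networks.

### 3.2 Computing algorithm

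A natural estimator is $\hat\sigma_1\in\arg\max_\sigma\langle\mathbf A,\sigma\rangle$, which minimizes the number of observed edges that contradict the partition. Computing it is NP-hard in the worst case [Bansal, Blum and Chawla, 2004]. Since Theorem 1 needs only approximate optimality, two standard tools give a polynomial-time substitute.

The first is the semidefinite norm $\|\mathbf B\|_G=\max\sum_{i,j}b_{ij}\mathbf u_i^\top\mathbf v_j$, where the maximum is over unit vectors. Grothendieck's inequality gives $\|\mathbf B\|\le\|\mathbf B\|_G\le2\|\mathbf B\|$ [Alon and Naor, 2006]. We follow Guédon and Vershynin [2016] in applying it to sparse networks.

The second is Corollary 3.7 of Bonchi, García-Soriano and Kutzkov [2013]. On a complete signed network, their algorithm runs in time $n\,\mathrm{poly}(1/\tau)+2^{\mathrm{poly}(1/\tau)}$. With probability at least $2/3$, it returns a partition whose number of contradicted edges is within $\tau n^2$ of the minimum.

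The estimator $\hat\sigma_2$ is computed as follows.

1. Minimize $\|\mathbf A-\mathbf B\|_G$, to additive accuracy one, over symmetric $\mathbf B$ with zero diagonal and $|b_{ij}|\le\rho_n$. By duality this is a semidefinite program. Call the solution $\hat{\mathbf B}$.
2. Draw a complete signed network $\tilde{\mathbf A}$ with independent edges and mean $\hat{\mathbf B}/\rho_n$.
3. Run the above algorithm $n$ times on $\tilde{\mathbf A}$ with $\tau_n=1/\log\log n$, and keep the best partition.

**Proposition 1.** *Both $\hat\sigma_1$ and $\hat\sigma_2$ are consistent. For every $\varepsilon\ge 0$, their risks are at most $U_\kappa(\varepsilon)$ when $\kappa\ge1$, and at most $\Psi_\kappa(\varepsilon)$ when $\kappa\ge4$.*

Neither estimator uses $\varepsilon$, $\kappa$, the node weights or the number of communities.

## 4 Numerical illustration

**Example 1.** Take $\kappa=9$ and three equal groups. Let slightly more than one pair in ten inside each group be friendly, with nine times the margin of the hostile pairs. About 0.3% of the triads violate weak balance, and the partition into singletons has loss about 0.033. Averaged over the choice of friendly pairs, every consistent estimator has asymptotic loss about 0.3.

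Table 1 compares the exact risk with the loss that can be guaranteed when the signs $s_{ij}$ are known.

*Table 1: Values computed from the formulas. No simulation is involved.*

| $\varepsilon$ | Known signs, $\sqrt{2\varepsilon/3}$ | $R^{\rm c}(\varepsilon,4)$ | $R^{\rm c}(\varepsilon,9)$ |
|---|---|---|---|
| 0.003 | 0.045 | 0.140 | 0.300 |
| 0.012 | 0.089 | 0.278 | 0.567 |
| 0.024 | 0.126 | 0.400 | 0.833 |

## Appendix: Proofs

### A.1 Three lemmas

**Lemma 1.** *The function $h$ is a continuous increasing bijection of $[0,1]$, and $e^2\le h(e)\le\frac98e^2$. Moreover, $h(1/k)=1/k^2$, and $h(e)\sim e^2$ as $e\to0$. For $k\ge2$, the left and right derivatives of $h$ at $1/k$ are $3/(2k)$ and $3/k$.*

*Proof.* On the $k$-th interval, write $x=(1+t)/(k+1)$ and $y=(1-kt)/(k+1)$ with $0\le t\le1/k$. Then
$$e=\frac{1+kt^2}{k+1},\qquad h=\frac{1+3kt^2-k(k-1)t^3}{(k+1)^2},\qquad \frac{dh}{de}=\frac32(x+y).$$
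This gives monotonicity, and the values and derivatives at the endpoints. Next,
$$h-e^2=(kx+y)(kx^3+y^3)-(kx^2+y^2)^2=kxy(x-y)^2 .$$
Since $e\ge kx^2$ and $y(x-y)^2\le4x^3/27$, we get $1\le h/e^2\le1+4/(27k)$. This proves the remaining claims, except for the bound $9/8$ when $k=1$. In that case $h=(3e-1)/2$, and $\frac98e^2-h=(3e-2)^2/8\ge0$. ∎

**Lemma 2.** *Let $H:[0,1]^2\to[0,1]$ be symmetric and measurable. Let $e=\iint H$, $d(u)=\int H(u,v)\,dv$, and $T=\iiint H(u,v)H(v,z)H(z,u)$. Then*
$$h(e)\le\frac32\int d^2-\frac12T .$$

*Proof.* The theorem of Razborov [2008] concerns symmetric kernels with values in $[0,1]$ and edge density $1-e$. For $e>0$, it states that their triangle density is minimized by the complete multipartite kernel with the part sizes $x,\dots,x,y$ in (1). The minimum is $1-3e+2h(e)$. The triangle density of $1-H$ equals $1-3e+3\int d^2-T$, and the claim follows. The case $e=0$ is trivial. ∎

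**Lemma 3.** *For every $\mathbf B$ with zero diagonal and every $\sigma$, we have $|\langle\mathbf B,\sigma\rangle|\le\|\mathbf B\|$. If $\mathbf A$ is a signed network with independent edges, $p_{ij}^++p_{ij}^-\le\rho$ and $n\rho\ge1$, then $\mathbb E\|\mathbf A-\mathbb E\mathbf A\|\le5n\sqrt{n\rho}$.*

*Proof.* Give each community an independent fair sign, and let $x_i$ be the sign of the community of $i$. Then $\langle\mathbf B,\sigma\rangle=\mathbb E\,\mathbf x^\top\mathbf B\mathbf x$, which proves the first claim.

For fixed sign vectors, $\mathbf x^\top(\mathbf A-\mathbb E\mathbf A)\mathbf y$ is a sum over $i<j$ of independent centered variables. They are bounded by 4, and their total variance is at most $2n^2\rho$. The Bernstein maximal inequality over the $4^n$ choices bounds the expected maximum by
$$\sqrt{4n^3\rho\log4}+\tfrac43n\log4\le5n\sqrt{n\rho}.\qquad ∎$$

### A.2 Proof of Theorem 1

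We may assume $\eta>0$, since the case $\eta=0$ follows by continuity. Draw nodes $z,u,v$ independently, each equal to $i$ with probability $w_i/n$. The *mass* of a set of nodes, pairs or triples is its probability under this sampling.

Let $\sigma'$ be another partition. A pair is *repaired* if it is wrong under $\sigma$ but not under $\sigma'$, and *damaged* in the opposite case. Definition 1 and $\eta$-optimality give
$$\text{repaired mass}\le\kappa\cdot\text{damaged mass}+\eta. \tag{2}$$
If $\sigma'$ is random, the same inequality holds in expectation.

**Step 1: Six modifications.** Define the following masses of triples under $\sigma$.

- $S_j$: all three nodes share a community, and $j$ of the pairs are negative.
- $P_j$: exactly two nodes share a community, their pair is positive, and $j$ of the other two pairs are positive.
- $N_j$: as for $P_j$, except that the pair sharing a community is negative.
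- $D_j$: the nodes lie in three different communities, and $j$ of the pairs are positive.

Repeated nodes are allowed, with the convention $s_{ii}=1$. The violating triples have mass
$$b=S_1+P_1+N_2+D_2. \tag{3}$$

For a root $z$ with community $C$, put
$$X=\{i\in C:s_{zi}=1\},\qquad Y=C\setminus X,\qquad O=\{i\notin C:s_{zi}=1\}.$$
We modify $\sigma$ by combining the changes in Table 2. The table gives three times the repaired and damaged masses, averaged over $z$. By exchangeability of $(z,u,v)$, each coefficient counts the positions in a triple of the given type that can serve as the root.

*Table 2: Effect of each change.*

| Change | Repaired | Damaged |
|---|---|---|
| Separate $X$ from $Y$ | $2S_2$ | $2S_1$ |
| Separate distinct nodes of $Y$ | $3S_3$ | at most $S_2$ |
| Separate $C'\cap O$ from $C'\setminus O$ in each community $C'\ne C$ | $N_1$ | $P_1$ |
| Join nodes of $O$ from different communities | $3D_3$ | $D_2$ |
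| Join $O$ to $X$ | $2P_2$ | $P_1$ |
| Join $O$ to $Y$ | $2N_2$ | $N_1$ |

For example, take $u\in X$ and $v\in Y$. If $uv$ is negative, separating it repairs it. The triple then has type $S_2$, and the root is either endpoint of its positive pair. If $uv$ is positive, separating it damages it. The triple then has type $S_1$, and the root is either endpoint of its negative pair. The second row has an upper bound because $S_2$ also counts the case $u=v$.

Apply (2) to the following partitions and average over $z$. Forming a community from a set means removing its nodes from their old communities and placing them together.

(a) Split $C$ into $X$ and $Y$:
$$2S_2\le2\kappa S_1+3\eta .$$

(b) Make each node of $Y$ a singleton, independently with probability $\alpha\in(0,1]$:
$$2\alpha S_2+3\alpha(2-\alpha)S_3\le\kappa\{2\alpha S_1+\alpha(2-\alpha)S_2\}+3\eta .$$

(c) Split every community $C'\ne C$ into $C'\cap O$ and $C'\setminus O$:
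$$N_1\le\kappa P_1+3\eta .$$

(d) Form a community from $O$:
$$3D_3+N_1\le\kappa(D_2+P_1)+3\eta .$$

(e) Form a community from $O\cup C$:
$$3D_3+N_1+2P_2+2N_2\le\kappa(D_2+2P_1+N_1)+3\eta .$$

(f) Form a community from $O\cup X$:
$$2S_2+3D_3+N_1+2P_2\le\kappa(2S_1+D_2+2P_1)+3\eta .$$

**Step 2: The quadratic bound.** Let $c(z)$ be the mass of the nodes that form a wrong pair with $z$. Then $L(\sigma)=\mathbb Ec(z)$. Counting the positions in a triple at which two wrong pairs meet gives
$$3\,\mathbb Ec(z)^2=(S_2+3S_3)+(3D_3+N_1+P_2+N_2)+2N_2+D_2 .$$
Inequality (b) with $\alpha=1$, followed by (a), gives
$$S_2+3S_3\le2\kappa S_1+(\kappa-1)S_2+3\eta\le\kappa(\kappa+1)S_1+\tfrac32(\kappa+1)\eta .$$
The average of (d) and (e), followed by (c), gives
$$3D_3+N_1+P_2+N_2\le\kappa D_2+\tfrac12\kappa(\kappa+3)P_1+\tfrac32(\kappa+2)\eta .$$
Each of $\kappa+1$, $2$ and $\kappa(\kappa+3)/2$ is at most $\kappa(\kappa+1)$. By (3),
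$$3L(\sigma)^2\le3\,\mathbb Ec(z)^2\le\kappa(\kappa+1)b+(3\kappa+\tfrac92)\eta .$$
This is the first bound in (i).

**Step 3: An auxiliary kernel.** Put $\gamma=\eta^{1/4}$. Let $C_1,\dots,C_K$ be the communities of mass at least $\gamma$, so that $K\le1/\gamma$. Call the other communities small, and let $C_0$ be their union, omitted if it is empty. Let $\mu_k$ be the mass of $C_k$, and let $E_{kl}$ be the mass of the wrong pairs in $C_k\times C_l$. We show that $E_{kl}$ cannot much exceed $r\mu_k\mu_l$.

For $k,l\ge1$, apply (2) to breaking $C_k$ into singletons if $k=l$, and to merging $C_k$ with $C_l$ otherwise. In both cases,
$$E_{kl}\le r\mu_k\mu_l+\eta .$$

Next, merge all the small communities. The pairs that already share a small community have mass at most $\gamma$. Applying (2) to the other pairs in $C_0\times C_0$ gives
$$E_{00}\le r\mu_0^2+\eta+\gamma .$$

Finally, fix $l\ge1$ and attach each small community to $C_l$, independently with probability $\alpha=\sqrt\eta$. Two different small communities are joined with probability $\alpha^2$. Hence (2) gives
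$$2\alpha E_{0l}\le\kappa\{2\alpha(\mu_0\mu_l-E_{0l})+\alpha^2\}+\eta,$$
so that $E_{0l}\le r\mu_0\mu_l+\sqrt\eta/2$.

Let $H$ be the step kernel with parts of sizes $\mu_k$ and values
$$H_{kl}=\min\Big\{1,\frac{E_{kl}}{r\mu_k\mu_l}\Big\},$$
and let $e=\sum_{k,l}\mu_k\mu_lH_{kl}$. Summing the preceding bounds yields
$$L(\sigma)=\sum_{k,l}E_{kl}\le re+K^2\eta+\eta+\gamma+K\sqrt\eta\le re+4\gamma. \tag{4}$$
Since $e\le1$, this completes the proof of (i).

**Step 4: Applying Lemma 2.** From now on $\kappa\ge4$, so $r\ge4/5$. Write $c=c^-+c^+$, where $c^-(z)$ counts the wrong pairs at $z$ that are negative, and $c^+(z)$ those that are positive. Let $\mu(z)$ be the mass of the community of $z$ under $\sigma$.

For $k\ge1$, the degree of $H$ on part $k$ is $d_k=\lambda_k\mu_k+y_k$, where $\lambda_k=H_{kk}$ and $y_k=\sum_{l\ne k}\mu_lH_{kl}$. By the definition of $H$,
$$r\lambda_k\mu_k\le\mathbb E[c^-(z)\mid z\in C_k],\qquad ry_k\le\mathbb E[c^+(z)\mid z\in C_k].$$
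On $C_0$ we have $c^-\le\gamma$. Therefore the degree $d_0$ satisfies
$$r^2d_0^2\le\mathbb E[c^+(z)^2\mid z\in C_0]+3\gamma .$$

The triangle density of $H$ is at least $\sum_{k\ge1}\lambda_k^3\mu_k^3$. Also, $(3\lambda^2-\lambda^3)/2\le\lambda$ for $0\le\lambda\le1$. Lemma 2 thus gives
$$h(e)\le\sum_{k\ge1}\Big(\lambda_k\mu_k^3+3\mu_k^2y_k+\tfrac32\mu_ky_k^2\Big)+\tfrac32\mu_0d_0^2 .$$
Multiply by $3r$, and use Jensen's inequality and $3/(2r)\le15/8$. We obtain
$$3r\,h(e)\le3\,\mathbb E[\mu c^-]+9\,\mathbb E[\mu c^+]+\tfrac{15}8\cdot3\,\mathbb E[(c^+)^2]+17\gamma. \tag{5}$$
Each expectation is the probability of an event involving $(z,u,v)$. Counting positions gives
$$\begin{aligned}
3\,\mathbb E[\mu c^-]&=S_1+2S_2+3S_3,\\
6\,\mathbb E[\mu c^+]&=P_1+2P_2+N_1+2N_2,\\
3\,\mathbb E[(c^+)^2]&=P_2+N_2+D_2+3D_3 .
\end{aligned}$$

**Step 5: Bounding (5) by violating triples.** Let $g=\kappa S_1-S_2$. By (a), $g\ge-3\eta/2$. The bound within communities will contain a negative multiple of $g$, which offsets a positive multiple in the bound between communities.

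Inequality (b) with $\alpha=2/9$ gives $3S_3\le\kappa S_2+\frac98g+8\eta$. Substituting $S_2=\kappa S_1-g$, we get
$$3\,\mathbb E[\mu c^-]\le(\kappa+1)^2S_1-\big(\kappa+\tfrac78\big)g+8\eta. \tag{6}$$
Inequality (f) reads $3D_3+N_1+2P_2\le\kappa(D_2+2P_1)+2g+3\eta$. Hence
$$\begin{aligned}
9\,\mathbb E[\mu c^+]+\tfrac{15}8\cdot3\,\mathbb E[(c^+)^2]
&\le\tfrac32P_1+\tfrac{39}8N_2+\tfrac{15}8D_2+\tfrac{39}{16}(3D_3+N_1+2P_2)\\
&\le\big(\tfrac32+\tfrac{39}8\kappa\big)P_1+\tfrac{39}8N_2+\big(\tfrac{15}8+\tfrac{39}{16}\kappa\big)D_2+\tfrac{39}8g+8\eta .
\end{aligned} \tag{7}$$
The coefficients of $P_1$, $N_2$ and $D_2$ are at most $5(\kappa+1)\le(\kappa+1)^2$. The terms in $g$ in (6) and (7) sum to $-(\kappa-4)g$, which is at most $\frac32(\kappa-4)\eta$. Combining (3) and (5)–(7), and using $\eta\le\gamma$, we find
$$3r\,h(e)\le(\kappa+1)^2b+\big(27+\tfrac32\kappa\big)\gamma\le(\kappa+1)^2(\varepsilon+2\gamma).$$
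Since $\varepsilon_\kappa=3r/(\kappa+1)^2$ and $e\le1$, this implies $re\le\Psi_\kappa(\varepsilon+2\gamma)$. Part (ii) now follows from (4). ∎

### A.3 Proof of Proposition 1

Suppose that $\sigma$ maximizes $\langle\mathbf B,\cdot\rangle$ to within $\zeta$. By Lemma 3,
$$F(\sigma)-\min F\le\frac{2\|\mathbf B-\mathbf M\|+\zeta}{n^2\Delta}. \tag{8}$$
For $\hat\sigma_1$, take $\mathbf B=\mathbf A$ and $\zeta=0$. On $\mathcal P_n(\varepsilon,\kappa,\delta)$ and for large $n$, the right side of (8) has expectation at most $10/(\delta\sqrt{n\rho_n})$.

For $\hat\sigma_2$, the matrix $\mathbf M$ is feasible in the first step of the algorithm. Hence
$$\|\hat{\mathbf B}-\mathbf M\|\le2\|\mathbf A-\mathbf M\|_G+1\le4\|\mathbf A-\mathbf M\|+1 .$$
Apply Lemma 3 to $\mathbf A$, and conditionally to $\tilde{\mathbf A}$ with $\rho=1$. This gives $\mathbb E\|\rho_n\tilde{\mathbf A}-\mathbf M\|\le26n\sqrt{n\rho_n}$. With probability at least $1-3^{-n}$, inequality (8) applies to $\hat\sigma_2$ with $\mathbf B=\rho_n\tilde{\mathbf A}$ and $\zeta=2\rho_n\tau_nn^2$.

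Thus, for each fixed $\eta>0$, both estimators are $\eta$-optimal with probability tending to one, uniformly over the class. Since $L\le1$, the risk bounds follow from Theorem 1 by letting $n\to\infty$ and then $\eta\to0$.

Every homogeneous SBBM lies in $\mathcal P_n(0,\kappa,\delta)$ for some fixed $\kappa$ and $\delta$. Consistency therefore follows from $U_\kappa(0)=0$. ∎

### A.4 Proofs of Theorems 2 and 3

Proposition 1 gives the upper bounds on $R^{\rm c}$, and $R^*\le R^{\rm c}$ by definition. Note that $U_\kappa(\varepsilon)=r\min\{1,\varepsilon/\varepsilon_\kappa\}^{1/2}$. Lemma 1 then shows that $U_\kappa\le\sqrt{9/8}\,\Psi_\kappa$, that both functions equal $r/k$ at $\varepsilon_\kappa/k^2$, and that their ratio tends to one as $\varepsilon\to0$. It remains to prove the two lower bounds, and we may assume $\varepsilon>0$.

**The construction.** Fix $\pi,e\in(0,1)$ such that
$$3\pi^2(1-\pi)h(e)<\varepsilon. \tag{9}$$
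Let $\sigma_0$ have limiting community proportions $x,\dots,x,y$ as in (1), with $y$ omitted if it is zero. There are at least two communities because $e<1$. Take unit weights, $\Delta=\rho_n/(4\kappa)$ and $\delta=1/(4\kappa^2)$.

Draw a symmetric sign matrix $\mathbf S$, with zero diagonal, as follows. Pairs within a community of $\sigma_0$ are positive independently with probability $\pi$. All other pairs are negative. Given $\mathbf S$, set
$$m_{ij}=\begin{cases}\kappa\Delta,&s_{ij}=1,\\-\Delta,&s_{ij}=-1,\end{cases}\qquad p_{ij}^\pm=\frac{\rho_n}4\pm\frac{m_{ij}}2 .$$

Every violating triple lies within one community. So the mean of $b$ tends to $3\pi^2(1-\pi)h(e)$. Its variance is $O(n^{-2})$, because triples with no common pair are independent. By (9), the network belongs to $\mathcal P_n(\varepsilon,\kappa,\delta)$ with probability tending to one.

Let $Q$ be the law of $\mathbf A$ after averaging over $\mathbf S$. Its edges are still independent, and each is present with probability $\rho_n/2$. The edge means are
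$$\{\pi(\kappa+1)-1\}\Delta\ \text{ within communities},\qquad-\Delta\ \text{ between communities}. \tag{10}$$
If $\pi>1/(\kappa+1)$, then $Q$ is a homogeneous SBBM with partition $\sigma_0$.

Fix an estimator $\hat\sigma$. Let $t_n$ be $n^{-2}$ times the expected number, under $Q$, of pairs $i\ne j$ placed together by both $\sigma_0$ and $\hat\sigma$. Then $t_n\le e+o(1)$. When $\pi>1/(\kappa+1)$, the loss in the model $Q$ satisfies
$$\mathbb E_QL(\hat\sigma)\ge e-t_n-o(1). \tag{11}$$

Now let $L_{\mathbf S}$ be the loss relative to the signs $\mathbf S$, so that
$$n^2L_{\mathbf S}(\sigma)=|\{i\ne j:s_{ij}=1\}|-\langle\mathbf S,\sigma\rangle .$$
By Lemma 3 with $\rho=1$, replacing $\langle\mathbf S,\hat\sigma\rangle$ by $\langle\mathbb E\mathbf S,\hat\sigma\rangle$ changes the expected loss by at most $5/\sqrt n$. The bound is uniform over partitions, so it holds although $\hat\sigma$ depends on $\mathbf S$ through the data. After the replacement, a pair within a community of $\sigma_0$ costs $\pi$ if it is separated and $1-\pi$ if it is kept together. All other pairs have nonnegative cost. Therefore
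$$\sup_{\mathcal P_n(\varepsilon,\kappa,\delta)}\mathbb EL(\hat\sigma)\ \ge\ \mathbb EL_{\mathbf S}(\hat\sigma)-o(1)\ \ge\ \pi(e-t_n)+(1-\pi)t_n-o(1). \tag{12}$$

**Consistent estimators.** Take any $0<e<h^{-1}(\min\{1,\varepsilon/\varepsilon_\kappa\})$. At $\pi=1/(\kappa+1)$ we have $3\pi^2(1-\pi)=\varepsilon_\kappa$. Hence (9) holds for all fixed $\pi>1/(\kappa+1)$ close enough to that value.

Consistency and (11) force $t_n\to e$. Then (12) gives $R(\hat\sigma;\varepsilon,\kappa)\ge(1-\pi)e$. Let $\pi$ decrease to $1/(\kappa+1)$, and then let $e$ increase to its upper limit. We obtain $R^{\rm c}(\varepsilon,\kappa)\ge\Psi_\kappa(\varepsilon)$, which completes the proof of Theorem 2.

**Arbitrary estimators.** Take $\pi=\min\{1/2,1/\kappa\}$ and any $e\in(0,1)$ satisfying (9). If $\kappa\le2$, the right side of (12) equals $e/2-o(1)$.

If $\kappa>2$, the means in (10) are $\Delta/\kappa$ and $-\Delta$. Thus $Q$ itself belongs to $\mathcal P_n(0,\kappa,\delta)\subseteq\mathcal P_n(\varepsilon,\kappa,\delta)$. When $t_n\le e/2$, inequality (11) gives risk at least $e/2-o(1)$. When $t_n\ge e/2$, inequality (12) gives the same bound, because $\pi\le1/2$.

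Taking the supremum over $e$ and applying Lemma 1, we conclude that
$$R^*(\varepsilon,\kappa)\ge\frac12h^{-1}\Big(\min\Big\{1,\frac{\varepsilon}{3\pi^2(1-\pi)}\Big\}\Big)\ge\frac{\sqrt2}3\min\Big\{1,\frac{\varepsilon}{3\pi^2(1-\pi)}\Big\}^{1/2}.$$
The quantity $1/\{\pi^2(1-\pi)\}$ equals $8$ when $\kappa\le2$, and $\kappa^3/(\kappa-1)$ when $\kappa>2$. In both cases it is at least $\kappa(\kappa+1)$. This proves Theorem 3. ∎

## References

Ailon, N., Charikar, M., and Newman, A. (2008). Aggregating inconsistent information: ranking and clustering. *Journal of the ACM*, 55(5).

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35(4):787–803.

Alon, N. and Shapira, A. (2006). A characterization of easily testable induced subgraphs. *Combinatorics, Probability and Computing*, 15(6):791–805.

Bansal, N., Blum, A., and Chawla, S. (2004). Correlation clustering. *Machine Learning*, 56:89–113.

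Bonchi, F., García-Soriano, D., and Kutzkov, K. (2013). Local correlation clustering. arXiv:1312.5105.

Cucuringu, M., Singh, A. V., Sulem, D., and Tyagi, H. (2021). Regularized spectral methods for clustering signed networks. *Journal of Machine Learning Research*, 22(264):1–79.

Davis, J. A. (1967). Clustering and structural balance in graphs. *Human Relations*, 20(2):181–187.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165:1025–1049.

Harary, F. (1953). On the notion of balance of a signed graph. *Michigan Mathematical Journal*, 2(2):143–146.

Král', D., Mach, L., and Sereni, J.-S. (2012). A new lower bound based on Gromov's method of selecting heavily covered points. *Discrete & Computational Geometry*, 48:487–498.

[MEGC] *Making every graph clustered* (2026). arXiv:2612.12043.

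Razborov, A. A. (2008). On the minimal density of triangles in graphs. *Combinatorics, Probability and Computing*, 17(4):603–618.

Tang, W. and Zhu, J. (2025). Population-level balance in signed networks. *Journal of the American Statistical Association*, 120(550):751–763.

Wang, X., Wang, P., and So, A. M.-C. (2022). Exact community recovery over signed graphs. arXiv:2202.12255.

Wang, Y., Ye, S., Zhang, J., and Wang, J. (2025). Community detection in heterogeneous signed networks. arXiv:2512.06428.
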